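# Provability at All Universe Levels in Lean's Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lean identifies two universe levels when they agree under every valuation of their variables. We ask what the same test gives for provability. We consider Lean's ideal type theory with its standard axioms and with non-mutual, non-nested inductive families. We assume that all the types of a term have the same sort, which follows from the unique typing and sort injectivity conjectures. We prove that a statement is provable at all levels as soon as it is provable at the valuations of an explicit finite set. Finitely many polymorphic proofs then cover all levels, and one case rule with two premises derives exactly these statements. If Lean is also consistent, the sets of valuations at which statements are provable are exactly the sets definable in $(\mathbb N,<)$, and no finite set of axioms can replace the case rule. Under the same assumptions, we determine the provable Boolean combinations of size comparisons between universes `Type l`.

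## 1 Introduction

Many theorems of Lean's mathematical library are universe polymorphic: they contain level variables, and one proof serves for all values of these variables. When such a theorem is moved to another system, it can be read as one statement or as the family of its instances. Both readings appear in Blanqui and Vaishnav's encoding of Lean in Dedukti [4]. They note that a derivation with level variables yields a derivation for each valuation. A large part of their encoding serves to implement the rule that makes two levels equal when all valuations make them equal.

For equality of levels, the two readings thus agree by definition. This paper asks how they are related for provability. *At which sets of valuations can a statement be provable? If it is provable at all valuations, possibly each time by a different proof, how far is it from having a polymorphic proof?*

The definitions only tell us that these sets are recursively enumerable, and that provability at all levels is a $\Pi^0_2$ condition. For the theory of Section 1.2, and under the assumption (U) of Section 1.3, we prove the following.

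- A proof at one valuation can be turned into a polymorphic proof covering every valuation obtained by widening its large gaps (Theorem 2).
- A statement with $n$ level variables and height $h$ is provable at all levels iff it is provable at all valuations bounded by $n(h+1)$. Finitely many polymorphic proofs then suffice (Theorem 3). The height measures the nesting of successors in the statement and in the declarations it uses.
- The statements provable at all levels are exactly those derivable with case analysis on "$\beta\le\gamma$ or $\gamma<\beta$" (Theorem 6).

If Lean is also consistent, we obtain converse results.

- A set of valuations is the set at which some statement is provable iff it is first-order definable in $(\mathbb N,<)$ (Theorem 4). For instance, no statement is provable exactly at the even levels.
- The provable Boolean combinations of size comparisons between universes `Type l` have a decidable description (Theorem 5). It shows that our bound on the number of polymorphic proofs is optimal up to an additive constant in $h$.
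- No finite set of axioms can replace the case rule (Theorem 7).

All these results come from one translation of Lean into itself. Its detailed soundness proof follows the references.

### 1.1 Universe levels

Levels are given by
$$l ::= \alpha\mid 0\mid l+1\mid \max(l,l)\mid \mathrm{imax}(l,l),$$
where $\mathrm{imax}(i,0)=0$ and $\mathrm{imax}(i,j)=\max(i,j)$ for $j>0$. We write $l\sigma$ for the application of a level substitution $\sigma$. A valuation is a substitution by natural numbers, and $\mathbf 0$ is the zero valuation.

Levels with the same value under all valuations are identified. The resulting set $\mathcal L$ contains $\mathbb N$. We write $l\le m$ if $l\xi\le m\xi$ for all valuations $\xi$. This partial order is decidable, being expressible in Presburger arithmetic; see also [11].

A level $l$ is *positive* if $1\le l$. As all the operations are monotone, this means $l\mathbf 0\geq 1$. A level has *depth at most $h$* if it can be written with at most $h$ nested successors.

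### 1.2 Lean's type theory

By Lean we mean the ideal calculus with typed conversion of [5] and [4, Section 1], rather than the kernel's algorithm. Definitions are regarded as unfolded.

There are sorts $\mathsf U\,l:\mathsf U(l+1)$, with $\mathsf{Prop}=\mathsf U\,0$, and no cumulativity. If $A:\mathsf U\,a$ and $B:\mathsf U\,b$, then $\Pi x{:}A,B$ has type $\mathsf U(\mathrm{imax}(a,b))$. Conversion includes $\beta$, $\eta$ for functions, and proof irrelevance.

Once its level parameters are instantiated, an inductive declaration consists of a family and constructors
$$I:\Pi\vec p{:}\vec P,\Pi\vec x{:}\vec X,\mathsf U\,l,\qquad
\mathsf c:\Pi\vec p{:}\vec P,\Pi\vec y{:}\vec Y,\Pi\vec r{:}\vec R,\,I\,\vec p\,\vec t,\qquad
R_j=\Pi\vec z{:}\vec Z_j,\,I\,\vec p\,\vec t_j .$$
The terms $\vec P,\vec X,\vec Y,\vec Z_j,\vec t,\vec t_j$ are typed without $I$ and $\vec r$. Recursive fields are written last only to simplify the notation. Mutual and nested declarations are not included.

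The recursor takes the parameters, a motive $Q:\Pi\vec x,I\,\vec p\,\vec x\to\mathsf U\,k$, and for each constructor a premise
$$e_{\mathsf c}:\Pi\vec y,\Pi\vec r,\Pi\vec g,\ Q\,\vec t\,(\mathsf c\,\vec p\,\vec y\,\vec r),\qquad g_j:\Pi\vec z,\ Q\,\vec t_j\,(r_j\vec z).$$
It returns a term of type $\Pi\vec x,\Pi v,Q\,\vec x\,v$, and satisfies
$$\mathsf{rec}\,\vec p\,Q\,\vec e\,\vec t\,(\mathsf c\,\vec p\,\vec y\,\vec r)\equiv
e_{\mathsf c}\,\vec y\,\vec r\,\big(\lambda\vec z,\mathsf{rec}\,\vec p\,Q\,\vec e\,\vec t_j\,(r_j\vec z)\big)_j. \tag{1}$$
In all computation rules, the arguments are required to have their declared types.

Structures (one constructor, no indices, no recursive fields) have projections $v.i$ with $\beta$- and $\eta$-rules. When all the fields of a structure are proofs, any two of its elements are convertible ($\eta$-unit). K-like reduction and the special rule for recursors of structures are derivable, so we omit them.

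Side conditions govern the admissibility of a declaration, the possibility of taking $k\neq0$, and the availability of projections and $\eta$-unit. We only need their general form. They depend on the shape of the declaration, including which fields occur as indices, and they require some inequalities of the forms
$$\mathrm{imax}(m,l)\le l,\qquad m\le l,\qquad m\le0,\qquad l\le 0,\qquad 1\le l, \tag{2}$$
where $\mathsf U\,m$ is the sort of a member of $\vec Y$ or $\vec Z_j$.

The initial environment contains equality, the connectives, $\mathsf{Nonempty}$, dependent sums, and a unit type $\mathbf 1[\delta]:\mathsf U\,\delta$ with constructor $\star$. It also contains propositional extensionality, choice, and the constants $\mathsf{Quot}$, $\mathsf{class}$ and $\mathsf{lift}$, with their induction and soundness axioms and the rule
$$\mathsf{lift}\,A\,R\,B\,g\,H\,(\mathsf{class}\,A\,R\,x)\equiv g\,x. \tag{3}$$
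An *environment* is an extension of the initial one by inductive declarations. No further axioms are allowed.

We freely use weakening, term and level substitution, conversion in contexts, and the fact that the type of a term has a sort (see [6, Section 2.3]).

### 1.3 Statements and their spectra

A *statement* is a term $A:\mathsf{Prop}$ without free term variables, in some environment. It may contain level variables $\alpha_1,\dots,\alpha_n$. We write $\vdash A$ if $A$ is inhabited in some extension of that environment by inductive declarations. The *spectrum* of $A$ is
$$\mathrm{Sp}(A)=\{\xi\in\mathbb N^n\mid\ \vdash A\xi\}.$$
We say that $A$ is *provable at all levels* if $\mathrm{Sp}(A)=\mathbb N^n$.

Like the translation of [4], ours needs to know the sorts of subterms. We use the following assumption.

> **(U)** If $\Gamma\vdash t:A$, $\Gamma\vdash t:B$, $\Gamma\vdash A:\mathsf U\,a$ and $\Gamma\vdash B:\mathsf U\,b$, then $a=b$.

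It follows from unique typing and injectivity of $\mathsf U$. Indeed, these give $A\equiv B:\mathsf U\,c$ for some $c$, and then $a=c=b$. The two properties are conjectured for Lean in [6] and assumed for its subsystem Lean$^-$ in [4]; see [7] for recent progress.

Under (U), each type $A$ has a unique level $\chi_\Gamma(A)$ such that $\Gamma\vdash A:\mathsf U(\chi_\Gamma(A))$. We call it the *sort* of $A$.

## 2 Translation overview

In a cumulative theory, levels can be renamed along a strictly increasing function fixing $0$. In Lean this breaks typing, because $\mathsf U\,i$ lies in $\mathsf U(i+1)$ and not in higher universes. We repair it by giving a dummy argument to each type that would land too low. The renamings that can be repaired in this way include the following ones.

**Definition 1 (Relabelling).** Let $\mathbb A$ be $\mathbb N$ or $\mathcal L$. A *relabelling* is a monotone map $f:\mathbb A\to\mathcal L$ such that $f(a)+1\le f(a+1)$ for all $a$, and $f(a)=0$ whenever $a$ is not positive. It is *exact* if it preserves $\max$.

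**Lemma 1.** *A relabelling $f$ maps positive levels to positive levels. Moreover, let $c=\mathrm{imax}(a,b)$.*

1. *If $c$ is not positive, then $\mathrm{imax}(fa,fb)=0=fc$.*
2. *If $c$ is positive, then $1\le\mathrm{imax}(fa,fb)\le fc$. The second inequality is an equality if $f$ is exact.*

*Proof.* If $1\le a$, then $1=f(0)+1\le f(1)\le f(a)$. Next, $c$ is positive iff $b$ is. If they are not, then $fb=fc=0$. If they are, then $c=\max(a,b)$ and $\mathrm{imax}(fa,fb)=\max(fa,fb)$, and monotonicity concludes. ∎

We use relabellings in both directions. Maps $\mathbb N\to\mathcal L$ turn a proof of one instance into a polymorphic proof. There, the point is to put the dummy arguments at levels that the statement does not use, so that the new proof proves a substitution instance of the original statement. Inexact maps $\mathcal L\to\mathbb N$ turn a polymorphic proof into a proof about fixed universes in which $\max(\alpha,\beta)$ can exceed both $\alpha$ and $\beta$. This yields unprovability results.

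In Sections 3 to 5, we assume (U) and fix a relabelling $f:\mathbb A\to\mathcal L$. All source terms and derivations have their levels in $\mathbb A$. For $\mathbb A=\mathbb N$ this is no restriction on derivations, since stray level variables can be replaced by $0$.

## 3 Translation of PTS constructions

The *pad of level $m$* sends a type $X$ to $\mathbf 1[m]\to X$. If $X:\mathsf U\,m'$ with $1\le m'\le m$, the padded type has sort exactly $m$. The pad comes with the operations
$${\uparrow}t=\lambda\_{:}\mathbf 1[m],t\qquad\text{and}\qquad{\downarrow}t=t\,\star .$$
We have ${\downarrow\uparrow}t\equiv t$ by $\beta$, and ${\uparrow\downarrow}t\equiv t$ by $\eta$-unit and $\eta$. The *trivial pad* leaves types and terms unchanged.

**Universes.** For $a\in\mathbb A$, take the trivial pad if $f(a+1)=f(a)+1$, and the pad of level $f(a+1)$ otherwise. Let $V_a$ be the result of applying it to $\mathsf U(fa)$, and let $\mathsf{code}_a$ and $\mathsf{el}_a$ be its operations $\uparrow$ and $\downarrow$. Then $V_a:\mathsf U(f(a+1))$.

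**Products.** For $c\in\mathbb A$, take the trivial pad if $f$ is exact or $c$ is not positive, and the pad of level $fc$ otherwise. Let $\hat\Pi_c\,x{:}X,Y$ be the result of applying it to $\Pi x{:}X,Y$, and put
$$\hat\lambda_c\,x{:}X,t={\uparrow}(\lambda x{:}X,t),\qquad t\cdot_c u=({\downarrow}t)\,u .$$
By Lemma 1, if $X:\mathsf U(fa)$, $Y:\mathsf U(fb)$ and $c=\mathrm{imax}(a,b)$, then $\hat\Pi_c\,x{:}X,Y$ has sort $fc$. The operations $\hat\Pi_c$, $\hat\lambda_c$ and $\cdot_c$ satisfy the introduction, elimination, congruence, $\beta$- and $\eta$-rules of products.

**Definition 2 (Translation of PTS constructions).** For typable terms, let
$$\begin{aligned}
|x|&=x, & |\mathsf U\,a|&=\mathsf{code}_{a+1}V_a,\\
|\lambda x{:}A,t|&=\hat\lambda_c\,x{:}\|A\|,|t|, \qquad& |\Pi x{:}A,B|&=\mathsf{code}_c(\hat\Pi_c\,x{:}\|A\|,\|B\|),\\
|t\,u|&=|t|\cdot_c|u|, & \|A\|&=\mathsf{el}_{\chi(A)}|A|.
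\end{aligned}$$
Here $c$ is the sort of the product, of the type of the abstraction, or of the type of the applied term $t$, according to the clause. It is unique by (U). Contexts are translated by applying $\|\cdot\|$ to each type.

We omit the subscript $c$ when the source type determines it.

For instance, suppose that $f(2)=2$ and $f(3)=\max(3,\alpha)$. Then $V_2=\mathbf 1[\max(3,\alpha)]\to\mathsf U\,2$. The translation of $\lambda X{:}\mathsf U\,2,\lambda x{:}X,x$ is convertible to $\lambda X{:}V_2,\lambda x{:}X\star,x$.

## 4 Translation of the other constructions

Each instance of a polymorphic constant is translated separately, in the order of the declarations. A given derivation needs only finitely many instances.

**Inductive types.** Consider an instance $I$ as in Section 1.2. Its *copy* is an inductive family
$$I':\Pi\vec p{:}\|\vec P\|,\Pi\vec x{:}\|\vec X\|,\mathsf U(fl)$$
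with constructors
$$\mathsf c':\Pi\vec p{:}\|\vec P\|,\Pi\vec y{:}\|\vec Y\|,\Pi\vec r{:}\vec R',\,I'\,\vec p\,|\vec t|,\qquad R_j'=\Pi\vec z{:}\|\vec Z_j\|,\,I'\,\vec p\,|\vec t_j|,$$
which has all the eliminations and $\eta$-rules that $I$ has. A fresh declaration always provides one, because $f$ preserves the inequalities (2). We may also use an existing type with these properties, whatever the order of its constructors.

The types $R'_j$ use ordinary products, so we convert between the two kinds of functions with
$$r^\flat=\lambda\vec z,\ r\cdot\vec z\qquad\text{and}\qquad r^\sharp=\hat\lambda\vec z,\ r\,\vec z.$$
These operations are mutually inverse up to conversion. We put
$$\begin{aligned}
|I|&=\hat\lambda\vec p\,\vec x,\ \mathsf{code}_l(I'\,\vec p\,\vec x),\\
|\mathsf c|&=\hat\lambda\vec p\,\vec y\,\vec r,\ \mathsf c'\,\vec p\,\vec y\,\vec r^{\,\flat},\\
|\mathsf{rec}|&=\hat\lambda\vec p\,Q\,\vec e\,\vec x\,v,\ \mathsf{rec}'\,\vec p\,Q^*\,\vec e^{\,*}\,\vec x\,v,\\
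|v.i|&=|v|.i,
\end{aligned}$$
where $Q^*=\lambda\vec x\,v,\mathsf{el}_k(Q\cdot\vec x\cdot v)$ and $e_{\mathsf c}^*=\lambda\vec y\,\vec r\,\vec g,\ e_{\mathsf c}\cdot\vec y\cdot\vec r^{\,\sharp}\cdot\vec g^{\,\sharp}$.

**Connectives.** The copies of equality, $\mathsf{Nonempty}$ and the connectives are logically equivalent to the originals. For example,
$$\mathsf{Eq}'\,A\,x\,y\leftrightarrow x=y,\qquad
\mathsf{Exists}'\,A\,P\leftrightarrow\exists x{:}\mathsf{el}\,A,\ \mathsf{el}_0(P\cdot x). \tag{4}$$
Each direction uses the recursor of one type and the constructors of the other. Implications and universal quantifications have sort $0$, so they are not padded.

**Quotients.** With $\bar R=\lambda x\,y,\mathsf{el}_0(R\cdot x\cdot y)$, we put
$$\begin{aligned}
|\mathsf{Quot}[a]|&=\hat\lambda A\,R,\ \mathsf{code}_a(\mathsf{Quot}[fa]\,(\mathsf{el}_aA)\,\bar R),\\
|\mathsf{class}[a]|&=\hat\lambda A\,R\,x,\ \mathsf{class}[fa]\,(\mathsf{el}_aA)\,\bar R\,x,\\
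|\mathsf{lift}[a,b]|&=\hat\lambda A\,R\,B\,g\,H\,q,\ \mathsf{lift}[fa,fb]\,(\mathsf{el}_aA)\,\bar R\,(\mathsf{el}_bB)\,(\lambda x,g\cdot x)\,H'\,q.
\end{aligned}$$
Here $H'$ is any proof that $\lambda x,g\cdot x$ respects $\bar R$. One is obtained from $H$ by (4).

**Axioms.** An axiom of type $T$ is translated by any inhabitant of $\|T\|$. The soundness proof shows that there is one.

Finally, when all the pads in one of the displayed translations are trivial (and $H'=H$ in the case of $\mathsf{lift}$), that translation is a $\beta\eta$-expansion of a constant. In this case we take the constant itself.

## 5 Soundness of the translation

**Theorem 1.** *Assume (U). If $\Gamma\vdash t:A$, then $\|\Gamma\|\vdash|t|:\|A\|$. If $\Gamma\vdash t\equiv u:A$, then $\|\Gamma\|\vdash|t|\equiv|u|:\|A\|$. The target environment is obtained by adding finitely many inductive declarations.*

*Proof.* The proof is by induction on the environment and then on the derivation. By (U), the pads are unchanged by substitution and agree on the two sides of each equation. The cases are given after the references. ∎

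We now give a condition under which the translation of a statement is a mere substitution of levels.

**Definition 3 (Height).** The *constants of* a statement $A$ form the least set of instantiated constants containing those that occur in $A$, those that occur in the types of its members, and the constructors of its inductive types. Here $\mathsf{class}$ counts as the constructor of $\mathsf{Quot}$.

The *levels of* $A$ are the level arguments of these constants together with, in $A$ and in the types of these constants, each $l$ such that $\mathsf U\,l$ occurs and the sort of each subterm that is a type.

For $h\geq1$, we say that $A$ has *height at most $h$* if all its levels have depth at most $h-1$.

These sets are finite, since a declaration refers only to itself and to earlier ones. A bound on the height can be computed from typing derivations of $A$ and of its environment. It does not depend on any proof of $A$.

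**Lemma 2.** *Assume (U). Let $A$ have height at most $h$, let $f$ be exact, and let $\theta$ be a substitution with values in $\mathbb A$. Suppose that a substitution $\sigma$ satisfies $f(l\theta)=l\sigma$ for all levels $l$ of depth at most $h$ in the variables of $A$. Then the choices of Section 4 can be made so that $\|A\theta\|=A\sigma$.*

*Proof.* By (U) and level substitution, the levels of $A$ use only the variables of $A$, and the sorts of its type subterms are instantiated by $\theta$ in $A\theta$. For each level $l$ of $A$,
$$f(l\theta+1)=(l+1)\sigma=f(l\theta)+1.$$
So the universe pad at $l\theta$ is trivial. All product pads are trivial because $f$ is exact. Hence, on $A\theta$ and on the types of its constants, the translation only replaces $\mathsf U(l\theta)$ by $\mathsf U(l\sigma)$ and constants by their translations.

We arrange that $|\kappa[\vec l\theta]|=\kappa[\vec l\sigma]$ for each constant $\kappa[\vec l]$ of $A$, in the order of the declarations. These requirements do not conflict, since $\vec l\sigma=f(\vec l\theta)$ is determined by $\vec l\theta$.

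Consider an inductive type. By the induction hypothesis, $I[\vec l\sigma]$ has the type and constructors required of a copy of $I[\vec l\theta]$. It comes from the same declaration and inherits the inequalities (2), so it has the required eliminations and $\eta$-rules. We choose it as the copy. For an axiom we choose its instance at $\vec l\sigma$, and for $\mathsf{lift}$ we choose $H'=H$. The last convention of Section 4 then gives the required translations. ∎

## 6 From one instance to a polymorphic proof

Fix variables $\alpha_1,\dots,\alpha_n$ and $h\geq1$. Given $\xi\in\mathbb N^n$, list the set $\{0,\xi_1,\dots,\xi_n\}$ as $0=v_0<v_1<\dots<v_k$. The *shape* of $\xi$ is the map sending $i$ to the $j$ such that $\xi_i=v_j$. Its *gaps* are the numbers $d_j=v_j-v_{j-1}$. A gap is *wide* if it exceeds $h$, and *narrow* otherwise.

**Definition 4 (Cone).** The *cone* $C(\xi)$ is the set of valuations with the same shape as $\xi$ whose $j$-th gap equals $d_j$ when $d_j$ is narrow, and is at least $d_j$ when $d_j$ is wide. The valuation $\xi$ is *$h$-reduced* if all its gaps are at most $h+1$.

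The cones of the $h$-reduced valuations partition $\mathbb N^n$. These valuations are bounded by $n(h+1)$, and their number is
$$N(n,h)=\sum_{k=0}^n k!\,S(n+1,k+1)\,(h+1)^k,$$
where $S$ denotes the Stirling numbers of the second kind.

For each wide gap $d_j$, choose a variable $\beta_j$ among the $\alpha_i$ such that $\xi_i=v_j$. Define $f_\xi:\mathbb N\to\mathcal L$ by $f_\xi(0)=0$ and
$$f_\xi(i+1)=\begin{cases}\max(f_\xi(i)+1,\beta_j)&\text{if } i+1=v_j\text{ and }d_j\text{ is wide},\\ f_\xi(i)+1&\text{otherwise.}\end{cases}$$
This is a relabelling. It is exact because it is monotone on a chain. Let $\sigma_\xi$ be the substitution $\alpha_i\mapsto f_\xi(\xi_i)$.

For instance, if $h=3$ and $\xi=(4,8)$, then
$$\sigma_\xi=\big(\max(4,\alpha_1),\ \max(8,\alpha_1+4,\alpha_2)\big).$$

The *instances* of a substitution $\sigma$ are the tuples $(\alpha_1\sigma\zeta,\dots,\alpha_n\sigma\zeta)$, where $\zeta$ is a valuation.

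**Lemma 3.**

1. *The set of instances of $\sigma_\xi$ is $C(\xi)$.*
2. *If $l$ has depth at most $h$, then $f_\xi(l\xi)=l\sigma_\xi$.*

*Proof.* 1. By definition,
$$f_\xi(v_j)=\begin{cases}f_\xi(v_{j-1})+d_j&\text{if }d_j\text{ is narrow},\\ \max(f_\xi(v_{j-1})+d_j,\ \beta_j)&\text{if }d_j\text{ is wide.}\end{cases} \tag{5}$$
So every instance lies in $C(\xi)$. Conversely, let $\zeta\in C(\xi)$ have values $0=w_0<\dots<w_k$. Induction on $j$ in (5) gives $f_\xi(v_j)\zeta=w_j$, so $\zeta$ is an instance.

2. An induction shows that, if $l$ has depth at most $e$, then $v_j\le l\xi\le v_j+e$ for some $j$. We now argue by induction on an expression of depth at most $h$. The cases of $0$ and variables hold by definition. Those of $\max$ and $\mathrm{imax}$ follow from exactness and Lemma 1.

For $l+1$, we have $v_j<l\xi+1\le v_j+h$ for some $j$. If $l\xi+1=v_{j'}$, then $d_{j'}\le v_{j'}-v_j\le h$. So $l\xi+1$ is not the top of a wide gap, and $f_\xi(l\xi+1)=f_\xi(l\xi)+1=(l+1)\sigma_\xi$. ∎

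**Theorem 2.** *Assume (U), and let $A$ have height at most $h$. For every valuation $\xi$, we have $\vdash A\xi$ iff $\vdash A\sigma_\xi$.*

*Proof.* Let $t$ be a proof of $A\xi$ with levels in $\mathbb N$. Translate it along $f_\xi$. By Lemmas 2 and 3, the choices can be made so that $\|A\xi\|=A\sigma_\xi$. By Theorem 1, $|t|$ has this type. The converse holds because $\xi$ is an instance of $\sigma_\xi$. ∎

The proof of $A\xi$ may use any universe, including those inside the wide gaps.

**Theorem 3.** *Assume (U), and let $A$ have $n$ level variables and height at most $h$.*

1. *$A$ is provable at all levels iff $\vdash A\xi$ for each of the $N(n,h)$ $h$-reduced valuations $\xi$, iff $\vdash A\sigma_\xi$ for each of them.*
2. *In all cases, $\mathrm{Sp}(A)$ is a finite union of cones $C(\xi)$ such that $\vdash A\sigma_\xi$.*

*In particular, the set of statements provable at all levels is recursively enumerable.*

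*Proof.* By Theorem 2 and Lemma 3, $\xi\in\mathrm{Sp}(A)$ implies $\vdash A\sigma_\xi$, which implies $C(\xi)\subseteq\mathrm{Sp}(A)$. The first claim follows because the cones of the $h$-reduced valuations cover $\mathbb N^n$.

For the second claim, fix one of these cones and identify it with $\mathbb N^w$ by the sizes of its $w$ wide gaps. For $\xi$ in this cone, $C(\xi)$ is the set of points above $\xi$ in the product order. So $\mathrm{Sp}(A)$ meets the cone in an upward closed set. By Dickson's lemma [9], every subset of $\mathbb N^w$ has finitely many minimal elements, and their cones cover this set. ∎

*Remark 1.* Theorems 2 and 3 also hold for Lean$^-$ [17], which lacks proof irrelevance, $\eta$-unit and K-like reduction, under (U) for that system. Indeed, $f_\xi$ is exact and $f_\xi(1)=1$. The soundness proof uses the law ${\uparrow\downarrow}t\equiv t$ only for product pads and for the universe pad at $0$, and these are trivial here.

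*Remark 2.* For the underlying pure type system, with $\beta$-conversion only and no constants, (U) is a theorem. It follows from uniqueness of types, confluence and subject reduction for functional PTSs [2,1]. In the definition of $f_\xi$, replace $\beta_j$ by $\beta_j+1$. Lemma 3 remains true, and every non-trivial pad now has a level of the form $m+1$. We can then replace $\mathbf 1[m+1]$ and $\star$ by $\mathsf U\,m\to\mathsf U\,m$ and the identity. With this change, Theorems 2 and 3 hold unconditionally for the inhabitation of closed types in that system.

## 7 Comparison of universes

Let $\mathsf{Le}(l,m)$ be the statement
$$\forall X{:}\mathsf U(l+1),\ \exists Y{:}\mathsf U(m+1),\ \exists g{:}X\to Y,\ g\text{ is injective}.$$
It is equivalent to the predicate `UnivLE` of Mathlib [15]. The following facts are standard.

**Lemma 4.** *The following statements are provable:*

1. *$\mathsf{Le}(l,m)$, whenever $l\le m$;*
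2. *$\mathsf{Le}(l,m)\to\mathsf{Le}(m,m')\to\mathsf{Le}(l,m')$;*
3. *$\mathsf{Le}(l,m)\vee\mathsf{Le}(m,l)$;*
4. *$\neg\mathsf{Le}(m,l)$, whenever $l+1\le m$.*

*Proof.* For 1, take $Y=\mathbf 1[m+1]\to X$. For 2, compose injections. For 3, suppose that some $X$ embeds in no $Y$. By comparability of cardinals, which follows from choice, every $Y$ embeds in $X$.

For 4, it suffices by 1 and 2 to refute $\mathsf{Le}(l+1,l)$. The type $\Sigma X{:}\mathsf U(l+1),X$ lies in $\mathsf U(l+2)$, and every type of $\mathsf U(l+1)$ embeds in it. If it embedded in $Y:\mathsf U(l+1)$, so would $Y\to\mathsf{Prop}$, contradicting Cantor's theorem. ∎

Thus, for $i,j\in\mathbb N$, the statement $\mathsf{Le}(i,j)$ is provable if $i\le j$ and refutable otherwise.

**Theorem 4.** *Assume (U) and the consistency of Lean. A subset of $\mathbb N^n$ is the spectrum of a statement iff it is first-order definable in $(\mathbb N,<)$.*

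*Proof.* Cones are definable, so spectra are definable by Theorem 3. Conversely, $(\mathbb N,0,{+1},<)$ has quantifier elimination [10, Section 3.2]. A definable set is therefore given by a Boolean combination of conditions $x+i\le y+j$ with $x,y\in\{0,\alpha_1,\dots,\alpha_n\}$. Replace each condition by $\mathsf{Le}(x+i,y+j)$. The resulting statement is provable at the valuations of the set and refutable at the others. ∎

The exclusion of further axioms is necessary. With a constant $P[\alpha]:\mathsf{Prop}$ and the axioms $P[0]$ and $P[\alpha]\to P[\alpha+2]$, the spectrum of $P[\alpha]$ is the set of even numbers. To see this, interpret each $P[i]$ as true or false according to the parity of $i$.

We now show that Lemma 4 accounts for all the polymorphic theorems built from $\mathsf{Le}$ by Boolean connectives.

**Definition 5 (Ranking).** A *ranking* of a finite set $F\subseteq\mathcal L$ is a map $\rho:F\to\mathbb N$ such that $l\le m$ implies $\rho(l)\le\rho(m)$, and $l+1\le m$ implies $\rho(l)<\rho(m)$. It *satisfies* $\mathsf{Le}(l,m)$ if $\rho(l)\le\rho(m)$.

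**Theorem 5.** *Assume (U) and the consistency of Lean. A Boolean combination $\Phi$ of statements $\mathsf{Le}(l,m)$ with $l,m\in F$ is provable iff every ranking of $F$ satisfies it. In particular, its provability is decidable.*

*Proof.* Suppose that every ranking satisfies $\Phi$. Inside Lean, split on the truth values of all the $\mathsf{Le}(l,m)$ with $l,m\in F$. Lemma 4 refutes each case that is not a total preorder induced by a ranking. In the remaining cases, $\Phi$ holds.

Conversely, suppose $\vdash\Phi$ and let $\rho$ be a ranking. Choose $K$ greater than $l\mathbf 0$ for all $l\in F$. For $a\in\mathcal L$, put
$$f(a)=\max\Big(\{j\in\mathbb N\mid j\le a\}\ \cup\ \{K\rho(l)+K+j\mid l\in F,\ j\in\mathbb N,\ l+1+j\le a\}\Big).$$
The set is non-empty, and it is finite because $j\le a\mathbf 0$ in both parts. It grows with $a$, and it is $\{0\}$ if $a$ is not positive. Each witness $j$ for $a$ gives the witness $j+1$ for $a+1$. Hence $f:\mathcal L\to\mathbb N$ is a relabelling.

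We claim that $f(m+1)=K\rho(m)+K$ for $m\in F$. This value is reached with $l=m$ and $j=0$. The elements of the first part are at most $m\mathbf 0+1\le K$. In the second part we have $l+j\le m$. So either $j=0$ and $\rho(l)\le\rho(m)$, or $0<j<K$ and $\rho(l)<\rho(m)$. This proves the claim.

By Theorem 1, $\vdash\|\Phi\|$. Using (4) and the operations of the pads, $\|\Phi\|$ is equivalent to the same Boolean combination with each $\mathsf{Le}(l,m)$ replaced by
$$\mathsf{Le}\big(f(l+1)-1,\ f(m+1)-1\big).$$
This statement is provable if $\rho(l)\le\rho(m)$ and refutable otherwise. By consistency, $\rho$ satisfies $\Phi$. ∎

For instance, $\mathsf{Le}(\alpha,\beta)\to\mathsf{Le}(\max(\alpha,\beta),\beta)$ is provable at all levels but has no polymorphic proof: give rank $0$ to $\alpha$ and $\beta$, and rank $1$ to their maximum. More generally, let
$$\mathsf D(l,m)=\mathsf{Le}(\max(l,m),m)\ \vee\ \mathsf{Le}(\max(l,m+1),l).$$
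By Lemma 4, $\mathsf D(l,m)$ is provable if $l\le m$ or $m+1\le l$. Hence it is always provable at all levels.

**Corollary 1.** *Assume (U) and the consistency of Lean. Then $\vdash\mathsf D(l,m)$ only if $l\le m$ or $m+1\le l$. Moreover, there is a constant $c$ such that, for all $n,k\geq1$:*

1. *some statement $A$ with $n$ variables and height at most $k+c$ is provable at all levels, but at least $N(n,k)$ substitutions $\sigma$ with $\vdash A\sigma$ are needed for their instances to cover $\mathbb N^n$;*
2. *for each $\xi\in\mathbb N^n$ whose gaps are at most $k$, some statement of height at most $k+c$ has spectrum $\mathbb N^n\setminus\{\xi\}$.*

*Proof.* If neither inequality holds, choose valuations with $l\xi>m\xi$ and $l\zeta\le m\zeta$. Then $\rho(a)=a\xi+a\zeta$ is a ranking that falsifies both disjuncts of $\mathsf D(l,m)$.

Now let $x,y$ range over $\{0,\alpha_1,\dots,\alpha_n\}$, and $j$ over $\{0,\dots,k\}$. The truth values of the conditions $x\le y+j$ determine the shape of a valuation and its gaps truncated at $k+1$.

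For 1, let $A$ be the conjunction of all the $\mathsf D(x,y+j)$. If $\vdash A\sigma$, each of these conditions has a constant truth value on the instances of $\sigma$. So at most one $k$-reduced valuation is an instance of $\sigma$.

For 2, $\xi$ is the only solution of some conjunction of these conditions and their negations. Express this conjunction with $\mathsf{Le}$ and negate it.

In both cases, the levels of the statement are obtained from a fixed finite set of levels by substituting levels of depth at most $k+1$. This gives the bound on the height. ∎

So both the test set and the number of polymorphic proofs in Theorem 3(1) are optimal up to an additive constant in the height.

## 8 A case rule for universe levels

**Definition 6.** We write $\vdash_{\mathrm c}A$ if $A$ belongs to the least set of statements that contains the provable ones and is closed under modus ponens, level substitution, and the following rule, where $\beta$ and $\gamma$ are distinct level variables:
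$$\frac{A[\gamma:=\max(\beta,\gamma)]\qquad A[\beta:=\max(\beta,\gamma+1)]}{A}\ \text{(case)}$$

The two premises express $A$ under the constraints $\beta\le\gamma$ and $\gamma<\beta$ respectively.

**Theorem 6.** *Assume (U). A statement $A$ is provable at all levels iff $\vdash_{\mathrm c}A$.*

*Proof.* Every valuation is an instance of one of the two substitutions in (case). So all the rules preserve provability at all levels.

For the converse, let $A$ be provable at all levels, with variables $\alpha_1,\dots,\alpha_n$ and height at most $h$. Write $l\approx m$ for $\mathsf{Le}(l,m)\wedge\mathsf{Le}(m,l)$.

**(a)** *$\vdash_{\mathrm c}\mathsf D(l,m)$ for all $l,m$.* Both premises of (case) for $\mathsf D(\beta,\gamma)$ are provable. Then substitute.

**(b)** *$\vdash_{\mathrm c}l\approx m\to B[\delta:=l]\to B[\delta:=m]$ for every statement $B$.* Call this statement $E(l,m)$. It is provable if $l=m$. By Lemma 4, it is also provable if $l+1\le m$ or $m+1\le l$.

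Apply (case) to $E(\beta,\gamma)$, with $\beta$ and $\gamma$ fresh. The second premise is provable. The first is $E(\beta,\max(\beta,\gamma))$, to which we apply (case) with $\beta$ and $\gamma$ exchanged. The new premises are
$$E(\max(\beta,\gamma),\max(\beta,\gamma))\qquad\text{and}\qquad E(\beta,\max(\beta+1,\gamma)),$$
and both are provable. Then substitute $l$ and $m$.

**(c)** *$\vdash_{\mathrm c}\bigvee_\xi\bigwedge_i\alpha_i\approx\alpha_i\sigma_\xi$, where $\xi$ ranges over the $h$-reduced valuations.* Treat the statements $\mathsf{Le}(l,m)$ as propositional atoms. Consider a truth assignment that satisfies all the Boolean combinations of atoms derivable in $\vdash_{\mathrm c}$. By propositional compactness, it suffices to show that it satisfies the disjunction.

Write $l\sqsubseteq m$ when $\mathsf{Le}(l,m)$ is assigned true, and $\sqsubset$ for the strict part. By Lemma 4, $\sqsubseteq$ is a total preorder extending $\le$, and $l\sqsubset l+1$. By (b), its equivalence $\approx$ is a congruence for successor and $\max$. By (a),
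$$l\sqsubseteq m\ \Rightarrow\ \max(l,m)\approx m,\qquad\qquad m\sqsubset l\ \Rightarrow\ m+1\sqsubseteq l. \tag{6}$$
Indeed, the first hypothesis excludes the second disjunct of $\mathsf D(l,m)$, and the second hypothesis excludes the first disjunct.

Let $0=x_0\sqsubset x_1\sqsubset\dots\sqsubset x_k$ represent the classes of $0,\alpha_1,\dots,\alpha_n$. Apply the second implication of (6) repeatedly. For each $j\geq1$, either $x_j\approx x_{j-1}+d_j$ for some $1\le d_j\le h$, or $x_{j-1}+h+1\sqsubseteq x_j$. In the latter case, put $d_j=h+1$.

Let $\xi$ be the $h$-reduced valuation with these gaps whose shape sends $i$ to the $j$ such that $\alpha_i\approx x_j$. Induction on $j$, using (5), congruence and the first implication of (6), gives $f_\xi(v_j)\approx x_j$. Hence $\alpha_i\approx\alpha_i\sigma_\xi$ for all $i$, which proves (c).

Finally, Theorem 3 gives $\vdash A\sigma_\xi$ for each $h$-reduced $\xi$. Under the corresponding disjunct of (c), we use (b) to replace the arguments $\alpha_i\sigma_\xi$ of $A$ by $\alpha_i$, one at a time. Thus each disjunct implies $A$, and $\vdash_{\mathrm c}A$. ∎

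The proof uses one axiom, (a), and one scheme, (b). The scheme cannot be reduced to finitely many axioms.

**Theorem 7.** *Assume (U) and the consistency of Lean. Let $T$ be provable at all levels. There is a statement $A$, using one new inductive type, which is provable at all levels and such that no implication $T\sigma_1\wedge\dots\wedge T\sigma_k\to A$ is provable.*

*Proof.* Declare a new type $B[\delta]:\mathsf U(\delta+1)$ with two constant constructors $b_0$ and $b_1$. Let $P(\delta)$ say that the element of $B[\delta]$ selected by choice is $b_0$, and let
$$A=\big(\beta\approx\gamma\to(P(\beta)\leftrightarrow P(\gamma))\big).$$
At equal values of $\beta$ and $\gamma$, the conclusion is trivial. At distinct values, the hypothesis is refutable. So $A$ is provable at all levels.

Suppose $\vdash T'\to A$, where $T'=T\sigma_1\wedge\dots\wedge T\sigma_k$. Translate along the exact relabelling $f(l)=l\mathbf 0$, for which all pads are trivial. As in Lemma 2, translate each constant $\kappa[\vec l]$ of $T'\to A$ by $\kappa[\vec l\mathbf 0]$, with one exception: as the copy of $B[\gamma]$, take $B[0]$ with its two constructors exchanged. This does not affect the other choices, since none of the other declarations involved depends on $B[\gamma]$.

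The translations of $T'$ and $\beta\approx\gamma$ are $T'\mathbf 0$ and $0\approx0$, which are provable. Let $e$ be the element of $B[0]$ selected by choice. By proof irrelevance, it does not depend on the proof of non-emptiness. Theorem 1 now gives $\vdash(e=b_0\leftrightarrow e=b_1)$, which is refutable. ∎

## 9 Related work

The fact that theorems survive a uniform raising of types is part of typical ambiguity, studied for simple type theory by Specker [16]. In [12], Harper and Pollack showed how to check terms with anonymous levels in a cumulative hierarchy by collecting constraints on the levels. McBride proposed to obtain universe polymorphism by shifting monomorphic definitions, and Hou, Angiuli and Mullanix gave an order-theoretic account of such displacements [13]. Moving types upwards by explicit lifts is also standard, as with Lean's `ULift`.

In [3], Bezem, Coquand, Dybjer and Escardó interpreted a theory with level variables in a theory with numerical levels, one valuation at a time. Theorems 2 and 6 go in the opposite direction. They also describe the practice of expressing $\alpha<\beta$ by substituting $\max(\beta,\alpha+1)$ for $\beta$, which we use in $\sigma_\xi$ and in (case). In [14], Kovács constructed models of universe hierarchies indexed by general well-founded orders.

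The documentation of Mathlib [15] states that $\mathsf{Le}(\alpha,\beta)\to\mathsf{Le}(\max(\alpha,\beta),\beta)$ cannot be proved, the reason given being that the maximum could exceed both levels. That a statement can be provable at all levels without a polymorphic proof was therefore known informally. Theorem 5 proves this under our assumptions and settles all Boolean questions of this kind.

In [4], Blanqui and Vaishnav extended Cousineau and Dowek's encoding of PTSs [8] to Lean$^-$, using Géran's normal forms for levels [11]. Our two translations $|\cdot|$ and $\|\cdot\|$, and the use of $\chi$, are modelled on theirs. The types $V_a$ and the maps $\mathsf{el}_a$ play the roles of their universes of codes and decoding function.

What is new here is the use of relabellings that insert variable gaps while leaving the statement intact, and of relabellings that do not preserve $\max$. We know of no earlier finite test for provability at all levels, characterization of spectra, or completeness theorem for case analysis on levels.

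## 10 Conclusion and future work

Under (U), a family of Lean proofs of one statement, indexed by all valuations, can be replaced by finitely many polymorphic proofs. Their number depends only on the number of level variables and on the height of the statement, and (case) combines them into one derivation.

This clarifies what conservativity can mean for an encoding of Lean. Suppose that the Lean statements provable through an encoding are closed under level substitution, and that the encoding is conservative on statements without level variables. By Theorem 6, it proves only statements derivable with (case). It need not be conservative on polymorphic statements, since (case) derives $\mathsf D(\alpha,\beta)$.

Several questions remain. We have not removed (U) for full Lean, nor treated mutual and nested inductive types or the kernel's incomplete conversion algorithm. Theorem 7 relies on a new inductive type, and we do not know whether finitely many axioms can replace (case) for the statements of one fixed environment.

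## Proof of Theorem 1

We first record three facts.

**(a)** Weakening, substitution of well-typed terms and conversion in the context preserve typing judgments. By (U), they preserve all the sorts consulted in Definition 2. So the translation is unchanged by weakening and context conversion, and
$$|t[x:=u]|=|t|[x:=|u|],\qquad \|B[x:=u]\|=\|B\|[x:=|u|].$$

**(b)** We have $\|\mathsf U\,a\|=\mathsf{el}_{a+1}(\mathsf{code}_{a+1}V_a)\equiv V_a$. Hence, if $A:\mathsf U\,a$ and $|A|:\|\mathsf U\,a\|$, then $\|A\|:\mathsf U(fa)$.

**(c)** Suppose that $A$ and $B$ have sorts $a$ and $b$, that $\|A\|:\mathsf U(fa)$ and $\|B\|:\mathsf U(fb)$, and let $c=\mathrm{imax}(a,b)$. By Lemma 1,
$$\|\Pi x{:}A,B\|\equiv\hat\Pi_c\,x{:}\|A\|,\|B\|\ :\ \mathsf U(fc).$$

As in [4], we add to the rules premises giving the sorts of the types involved, including the domain and codomain of each product. This does not change the derivable judgments.

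The outer induction is on the environment. Its hypothesis is that each instance $\kappa:T$ of a constant declared so far satisfies $|\kappa|:\|T\|$, and that the translations of its computation, projection and $\eta$-rules are derivable. Under this hypothesis, we prove the theorem by induction on derivations.

- *Contexts and variables.* Use (a) and (b).
- *Sorts.* Since $V_a:\mathsf U(f(a+1))$, we have $|\mathsf U\,a|:V_{a+1}\equiv\|\mathsf U(a+1)\|$.
- *Products.* By (b) and Lemma 1, $\hat\Pi_c\,x{:}\|A\|,\|B\|$ has type $\mathsf U(fc)$. So its code has type $V_c\equiv\|\mathsf U\,c\|$.
- *Abstractions and applications.* Use (c) and the rules of $\hat\lambda_c$ and $\cdot_c$. The type of an application is as required by (a).
- *Conversion.* If $A\equiv B:\mathsf U\,a$, both types have sort $a$. From $|A|\equiv|B|:V_a$ we get $\|A\|\equiv\|B\|:\mathsf U(fa)$ by applying $\mathsf{el}_a$.
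- *Equivalence and congruence rules.* The two sides of each premise and of the conclusion have a common type. So the same pads are used on both sides, and the corresponding target rules apply.
- *$\beta$.* We have $|(\lambda x{:}A,t)\,u|=(\hat\lambda_c\,x,|t|)\cdot_c|u|\equiv|t[x:=u]|$ by (a).
- *$\eta$.* We have $|\lambda x{:}A,t\,x|=\hat\lambda_c\,x,|t|\cdot_cx\equiv{\uparrow\downarrow}|t|\equiv|t|$.
- *Proof irrelevance.* If $A:\mathsf{Prop}$, then $\|A\|:\mathsf{Prop}$ since $f(0)=0$.
- *Constants and their rules.* Use the outer hypothesis and (a).

It remains to extend the outer hypothesis to the next declaration. Fix an instance of it.

**Inductive types.** Apply the theorem for the earlier environment to the instantiated terms $\vec P,\vec X,\vec Y,\vec Z_j,\vec t,\vec t_j$. This shows that the declaration of $I'$ is well typed, with each sort $m$ replaced by $fm$. It has the same shape as that of $I$, since variables are translated to themselves.

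The inequalities (2) are preserved. For the first, Lemma 1 gives $\mathrm{imax}(fm,fl)\le f(\mathrm{imax}(m,l))\le fl$. The others follow from monotonicity, $f(0)=0$ and the preservation of positivity. Hence a fresh $I'$ is admissible and has the required eliminations and $\eta$-rules. Its level parameters are the level variables occurring in it.

By (b) and (c), $|I|$ has the translated type of $I$. Moreover,
$$\|I\,\vec p\,\vec t\|\equiv I'\,\vec p\,|\vec t|,\qquad \|R_j\|\equiv\hat\Pi\vec z{:}\|\vec Z_j\|,\ I'\,\vec p\,|\vec t_j|.$$
So $\flat$ maps $\|R_j\|$ to $R'_j$, and $\sharp$ maps $R'_j$ to $\|R_j\|$. Thus $|\mathsf c|$ has the required type, and $|\mathsf c\,\vec p\,\vec y\,\vec r|\equiv\mathsf c'\,\vec p\,\vec y\,\vec r^{\,\flat}$.

**Recursors.** Let $Q$ and $\vec e$ have the translated types of the motive and premises. Then $Q^*$ is a motive for $I'$ with values in $\mathsf U(fk)$, and $\|Q\,\vec x\,v\|\equiv Q^*\,\vec x\,v$.

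Let $r_j:R'_j$ and $g_j:\Pi\vec z,Q^*\,|\vec t_j|\,(r_j\vec z)$. Since $r_j^\sharp\cdot\vec z\equiv r_j\vec z$, the term $g_j^\sharp$ has the type that $e_{\mathsf c}$ expects after $\vec r^{\,\sharp}$. Therefore
$$e_{\mathsf c}\cdot\vec y\cdot\vec r^{\,\sharp}\cdot\vec g^{\,\sharp}\ :\ Q^*\,|\vec t|\,(\mathsf c'\,\vec p\,\vec y\,\vec r^{\,\sharp\flat})\equiv Q^*\,|\vec t|\,(\mathsf c'\,\vec p\,\vec y\,\vec r).$$
So $e^*_{\mathsf c}$ is a valid premise for $\mathsf{rec}'$, and $|\mathsf{rec}|$ has the required type.

Now put $G=\mathsf{rec}'\,\vec p\,Q^*\,\vec e^{\,*}$ and let $r_j:\|R_j\|$. The translation of the left-hand side of (1) is convertible to
$$\begin{aligned}
G\,|\vec t|\,(\mathsf c'\,\vec p\,\vec y\,\vec r^{\,\flat})
&\equiv e^*_{\mathsf c}\,\vec y\,\vec r^{\,\flat}\,\big(\lambda\vec z,\ G\,|\vec t_j|\,(r_j^\flat\,\vec z)\big)_j\\
&\equiv e_{\mathsf c}\cdot\vec y\cdot\vec r^{\,\flat\sharp}\cdot\big(\hat\lambda\vec z,\ G\,|\vec t_j|\,(r_j\cdot\vec z)\big)_j .
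\end{aligned}$$
As $r_j^{\flat\sharp}\equiv r_j$, this is convertible to the translation of the right-hand side.

**Structures.** There are no recursive fields, so $\|I\,\vec p\|\equiv I'\,\vec p$ and $|\mathsf c\,\vec p\,\vec y|\equiv\mathsf c'\,\vec p\,\vec y$. By (a), the typing, congruence, $\beta$- and $\eta$-rules for the projections of $I$ translate to the same rules for $I'$. So does $\eta$-unit.

**Quotients.** The three terms of Section 4 have the required types by (b), (c) and (4). After cancelling pads, the translation of the left-hand side of (3) is an instance of that same left-hand side, with the function $\lambda x,g\cdot x$. It is therefore convertible to $g\cdot x$.

**Axioms.** By (4), the translated types of choice and of quotient soundness are inhabited using the same axioms at $\mathsf{el}\,A$ and $\bar R$. For quotient induction with motive $Q$, use quotient induction with motive $\lambda q,\mathsf{el}_0(Q\cdot q)$.

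For propositional extensionality, let $P,P':V_0$ satisfy $\mathsf{el}_0P\leftrightarrow\mathsf{el}_0P'$. The axiom gives $\mathsf{el}_0P=\mathsf{el}_0P'$. Applying $\mathsf{code}_0$ and using ${\uparrow\downarrow}t\equiv t$, we get $P=P'$, and (4) concludes.

Each derivation mentions finitely many instances, and the translation of each instance needs only finitely many instances of earlier declarations. Hence finitely many copies are declared. ∎
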